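# Duration of constraint violations in stochastic predictive control with an interpolating initial state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance constraints limit how likely a violation is, but not how long it lasts. We study this duration for linear stochastic model predictive control (SMPC) with i.i.d. disturbances and a half-space constraint with constant tightening. Indirect feedback, case distinction and interpolation of the initial state are known to give the same chance constraint guarantee under symmetry and unimodality. We show that their guarantees on the duration differ. For bounded disturbances, we determine the exact threshold on the tightening above which all violations have bounded length. It is a DC gain for the first two schemes, and the largest gain along a real segment for interpolation. The ratio of the two is unbounded already for second-order systems. For Gaussian disturbances and large tightening, the corresponding gains determine the worst-case decay rate of the probability of long violations, in the case of interpolation up to a constant times a squared logarithm. One additional linear constraint restores the duration bounds of case distinction and keeps the known guarantees of interpolation.

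## I. Introduction

Stochastic model predictive control (SMPC) gains performance by accepting occasional constraint violations. Whether a violation is acceptable often depends on its length. A motor tolerates a short overload but not a sustained one, and a chance constraint does not distinguish between the two. This paper asks how long a violation can last in closed loop, and how the answer depends on the initialization of the nominal state.

*Related work.* The nominal state can be chosen by a *case distinction* between the measurement and the previous prediction [2], [3]. It can also always be set to the previous prediction, which is called *indirect feedback* [4]. Köhler and Zeilinger [1], and independently Schlüter and Allgöwer [5], optimize over the segment between these two points. By [1], this *interpolation* satisfies the chance constraints in closed loop under the same conditions as [3], and the comparison in [1] finds no disadvantage relative to case distinction. The idea has since been used for variable tubes [6] and in data-driven SMPC [7], [8].

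Existing closed-loop guarantees concern single time instants, as in the recent works [9], [10], time averages [11], [12], or the absence of any violation during a mission [13]. To our knowledge, the effect of the initialization on the length of violations has not been studied.

For stationary Gaussian processes, the probability of staying above a level is the subject of persistence theory, where the spectrum at frequency zero is known to be decisive [14], [15]. Our DC gain bounds are elementary counterparts of this principle. It does not cover interpolation, where the error is in general non-Gaussian and is modified by the optimizer while a violation is in progress.

*Contribution.* We consider one half-space constraint with constant tightening $b$ and i.i.d. disturbances. Interpolation multiplies the error by a factor $\theta_k\in[0,1]$ at every step, so it acts as a leak. A leak reduces the error instantaneously, but it can increase the response to a persistent disturbance. We prove the following.

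- For bounded disturbances, violations have uniformly bounded length if $b$ exceeds the largest steady-state response over all *constant* leaks and disturbances (Prop. 1). This holds however the optimizer varies the leak. Under case distinction and indirect feedback, only the response without leak matters.
- For sub-Gaussian disturbances, we bound the decay rate of the probability of long violations by the corresponding gains (Prop. 2). For interpolation, the $\mathcal H_\infty$ norm enters only through a squared logarithm.
- For all stable error dynamics, the thresholds are attained by optimizers of SMPC problems of the form in [1]. For Gaussian disturbances and $b\to\infty$, so are the rates, for interpolation up to a constant times the squared logarithm (Prop. 3).
- Suspending the interpolation for one step after each violation removes the effect and keeps the guarantees of [1] (Prop. 4).

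*Outline.* Section II introduces the setup and the gains, and Section III contains the closed-loop analysis. Section IV compares the schemes on an example, and Section V concludes. The appendix contains one technical proof and a further example.

*Notation.* The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$. For $S\succeq0$ and a real or complex vector $\mu$, we write $\|\mu\|_S^2=\bar\mu^\top S\mu$. Empty sums are zero.

## II. Problem setup and SMPC formulations

We describe the system, the three initialization strategies, and the gains that appear in the results.

### A. Setup

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(k)\in\mathbb R^n,$$
where the $w(k)$ are i.i.d. with zero mean and positive definite covariance. A gain $K$ is fixed such that $A_K=A+BK$ is Schur. The chance constraint is $\mathrm{Prob}[(x(k),u(k))\in\mathcal Z]\ge p$ for a polyhedron $\mathcal Z$. We monitor one of its inequalities,
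$$c_{\mathrm x}^\top x+c_{\mathrm u}^\top u\le d. \tag{1}$$
Let $\mathcal V_{k,L}$ be the event that (1) is violated at all times in $\mathbb I_{[k,k+L-1]}$. The *decay rate* of long violations is
$$\rho:=\liminf_{L\to\infty}-\frac1L\ln\sup_{k\ge0}\mathrm{Prob}[\mathcal V_{k,L}].$$

### B. SMPC formulations

The scheme of [1] minimizes the expected cost over a horizon $N$, conditioned on $x(k)$, subject to
$$
\begin{aligned}
&z_{0|k}=(1-\lambda_k)z^\star_{1|k-1}+\lambda_kx(k),\quad\lambda_k\in[0,1],\\
&z_{i+1|k}=Az_{i|k}+Bv_{i|k},\quad(z_{i|k},v_{i|k})\in\overline{\mathcal Z},\quad i\in\mathbb I_{[0,N-1]},\\
&z_{N|k}\in\mathcal X_{\mathrm f},
\end{aligned}\tag{2}
$$
with $z^\star_{1|-1}=x(0)$. Here $\overline{\mathcal Z}=\mathcal Z\ominus(\mathcal R\times K\mathcal R)$, where $\ominus$ is the Pontryagin difference and $\mathcal R$ is a time-invariant probabilistic reachable set (PRS). The applied input is $u(k)=v^\star_{0|k}+Ke(k)$ with the error $e(k)=x(k)-z^\star_{0|k}$. Case distinction corresponds to $\lambda_k\in\{0,1\}$ and indirect feedback to $\lambda_k=0$.

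With $\theta_k:=1-\lambda_k^\star$, the error satisfies
$$e(k)=\theta_k\big(A_Ke(k-1)+w(k-1)\big),\qquad e(0)=0. \tag{3}$$

**Assumption 1.** Problem (2) is feasible at all times, and the selected solution is a measurable function of the past disturbances. The vector $c:=c_{\mathrm x}+K^\top c_{\mathrm u}$ is nonzero. There is a tightening $b>0$ such that $c_{\mathrm x}^\top z+c_{\mathrm u}^\top v\le d-b$ on $\overline{\mathcal Z}$.

Feasibility follows from initial feasibility and the terminal conditions in [1, Prop. 2]. Assumption 1 is in force throughout. It implies that
$$c^\top e(k)>b\quad\text{whenever (1) is violated at time }k. \tag{4}$$

**Definition 1.** A scheme is *holding* if $\theta_k=1$ whenever (1) is violated at both times $k-1$ and $k$.

Indirect feedback is holding. So is case distinction, because $\theta_k=0$ gives $e(k)=0$, which excludes a violation by (4). Interpolation is in general not holding.

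### C. Leaky steady-state gains

Define
$$h_l:=(A_K^\top)^{l-1}c,\qquad g(\zeta):=\sum_{l\ge1}\zeta^lh_l=\zeta(I-\zeta A_K^\top)^{-1}c,\qquad|\zeta|\le1.$$
For a constant leak $\theta$ and a constant disturbance $w$, the output $c^\top e(k)$ converges to $g(\theta)^\top w$. Thus $g(1)^\top$ is the DC gain, and $g(\theta)^\top$ is the transfer function evaluated at the real point $1/\theta\ge1$. We use two alternative disturbance models.

**Assumption 2.** The support $\mathcal W$ of $w$ is compact.

In this case, we set
$$\beta(\theta):=\max_{w\in\mathcal W}g(\theta)^\top w\ge0,\qquad\beta_\star:=\max_{\theta\in[0,1]}\beta(\theta).$$
We also set $\eta_l:=\max_{w\in\mathcal W}|h_l^\top w|$, $C_1:=\sum_ll\eta_l$ and $C_2:=\sum_ll^2\eta_l$.

**Assumption 3.** There is $\Sigma\succ0$ such that $\mathbb E[\exp(\mu^\top w)]\le\exp(\|\mu\|_\Sigma^2/2)$ for all $\mu\in\mathbb R^n$.

This includes $w\sim\mathcal N(0,\Sigma)$. In this case, we set
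$$\gamma(\zeta):=\|g(\zeta)\|_\Sigma,\quad\gamma_\star:=\max_{\theta\in[0,1]}\gamma(\theta),\quad\gamma_\infty:=\max_{|\zeta|\le1}\gamma(\zeta),\quad\Lambda:=\ln\frac{\gamma_\infty}{\gamma_\star},$$
and $\sigma^2:=\sum_l\|h_l\|_\Sigma^2$. The numbers $\gamma_\infty$ and $\sigma$ are the $\mathcal H_\infty$ and $\mathcal H_2$ norms of the error system.

## III. Closed-loop analysis

We first show that a long violation forces a chain of independent events (Sec. III-A). This gives bounds for bounded and unbounded disturbances (Sec. III-B, III-C). We then examine their tightness (Sec. III-D) and modify the initial state constraint (Sec. III-E).

### A. The error during a violation

For $t\ge j$, let
$$e^j(t):=\sum_{i=j}^{t-1}A_K^{t-1-i}w(i)$$
be the error that results from a full reset at time $j$ with no later leak. Fix an integer $M\ge1$ and define
$$f_i:=\binom{i+M-1}{i},\qquad F_\nu:=\sum_{i=0}^\nu f_i=\binom{\nu+M}{\nu},\qquad a_i:=\sum_{l=1}^i\frac{f_{i-l}}{f_i}h_l.$$
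The weights $f_i$ are nondecreasing, and $f_\nu/F_\nu=M/(\nu+M)$. Consider the weighted averages
$$X_{j,t}:=\sum_{s=j}^t\frac{f_{t-s}}{F_{t-j}}\,c^\top e^j(s),\qquad Y_{k,t}:=\sum_{s=k}^t\frac{f_{t-s}}{F_{t-k}}\,c^\top\big(A_K^{s-k}e(k)+e^k(s)\big).$$
Exchanging the order of summation gives
$$X_{t-\nu,t}=\sum_{i=1}^\nu\frac{f_i}{F_\nu}a_i^\top w(t-i), \tag{5}$$
$$Y_{k,k+\nu}=X_{k,k+\nu}+\mu_\nu^\top e(k),\qquad\mu_\nu:=\sum_{i=0}^\nu\frac{f_{\nu-i}}{F_\nu}h_{i+1}. \tag{6}$$
The variables $X_{j,t}$ do not depend on the optimizer.

**Lemma 1.** On $\mathcal V_{k,L}$, there are $J\ge0$ and times $k\le t_0<\dots<t_J=k+L-1$ such that
$$Y_{k,t_0}>b,\qquad X_{t_{j-1},t_j}>b,\quad j\in\mathbb I_{[1,J]}. \tag{7}$$
For a holding scheme, one can take $J=0$. For fixed times, the $J+1$ events in (7) are independent.

*Proof.* By (4), $\theta_s>0$ during the violation. Set $\Theta_k=1$, $\Theta_s=\Theta_{s-1}/\theta_s$ and $\delta_s=\Theta_s-\Theta_{s-1}\ge0$. Then (3) becomes
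$$\Theta_se(s)=A_K\Theta_{s-1}e(s-1)+\Theta_{s-1}w(s-1).$$
Solving this recursion and inserting $\Theta_i=1+\sum_{j=k+1}^i\delta_j$ yields
$$\Theta_se(s)=A_K^{s-k}e(k)+e^k(s)+\sum_{j=k+1}^s\delta_je^j(s).$$
Hence, for every $t\in\mathbb I_{[k,k+L-1]}$,
$$0<\sum_{s=k}^tf_{t-s}\Theta_s\big(c^\top e(s)-b\big)=F_{t-k}(Y_{k,t}-b)+\sum_{j=k+1}^t\delta_jF_{t-j}(X_{j,t}-b).$$
Since $X_{t,t}=0$, either $Y_{k,t}>b$, or $X_{j,t}>b$ for some $j\in\mathbb I_{[k+1,t-1]}$. Start with $t=k+L-1$. Stop in the first case, and otherwise replace $t$ by $j$ and repeat. The procedure terminates because $t$ decreases, and it produces (7).

For a holding scheme, all $\delta_j$ vanish, so the procedure stops at once. Finally, $Y_{k,t_0}$ depends only on disturbances before time $t_0$, and $X_{t_{j-1},t_j}$ only on those in $\mathbb I_{[t_{j-1},t_j-1]}$. This gives independence. ∎

The greedy covering is borrowed from elementary proofs of the ergodic theorem [16]. The weights are a discrete version of the Post–Widder kernel [17]. Their purpose is that, for large $M$, the vectors $a_i$ are controlled by the values of $g$ on the segment $[0,1]$.

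**Lemma 2.** The following bounds hold for all $i\ge1$.

(a) Under Assumption 2 and for $M\ge2$, we have $a_i^\top w\le\beta_\star+C_2/M$ for all $w\in\mathcal W$.

(b) Under Assumption 3 and for $M\ge\max\{4,\Lambda^2\}$, we have $\|a_i\|_\Sigma^2\le45\gamma_\star^2$.

The proof is given in Appendix A.

### B. Bounded disturbances

**Proposition 1.** Let Assumption 2 hold. Suppose that, for some disturbance sequence in $\mathcal W$, constraint (1) is violated at $L$ consecutive times.

(a) If the scheme is holding and $b>\beta(1)$, then $L<2C_1/(b-\beta(1))$.

(b) For arbitrary $\lambda_k^\star\in[0,1]$, if $\Delta:=b-\beta_\star>0$, then $L<4C_1(C_2+\Delta)/\Delta^2$.

*Proof.* By (3), $e(k)$ is a sum of the vectors $A_K^{l-1}w(k-l)$ with coefficients in $[0,1]$. Therefore $|h_{i+1}^\top e(k)|\le\sum_{l>i}\eta_l$. Summing over $i$ in (6) gives
$$|\mu_\nu^\top e(k)|\le\frac{C_1M}{\nu+M}. \tag{8}$$

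(a) Take $M=1$. Then $a_i=h_1+\dots+h_i$, so $a_i^\top w\le\beta(1)+\sum_{l>i}\eta_l$ on $\mathcal W$. Lemma 1 and (5), (6), (8) give
$$b<Y_{k,k+L-1}\le\beta(1)+2C_1/L.$$

(b) Take $M=\lceil2C_2/\Delta\rceil+1$. By (5) and Lemma 2(a), every $X_{j,t}$ is at most $\beta_\star+\Delta/2<b$. Thus (7) can only hold with $J=0$, and
$$b<Y_{k,k+L-1}\le\beta_\star+\Delta/2+C_1M/L.$$
It follows that $L<2C_1M/\Delta$, and $M\le2(C_2+\Delta)/\Delta$ gives the claim. ∎

Part (b) reduces a question about all time-varying leaks and disturbances to a maximization over one scalar. Except possibly at the boundary $b=\beta_\star$, the dynamics (3) can stay above $b$ for arbitrarily long only if they have an equilibrium above $b$. Positive real eigenvalues play a similar role in the termination of linear loops [18].

### C. Unbounded disturbances

**Proposition 2.** Let Assumption 3 hold.

(a) If the scheme is holding, then
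$$\rho\ge\frac{b^2}{2\gamma(1)^2}.$$

(b) For arbitrary causal $\lambda_k^\star\in[0,1]$,
$$\rho\ge\frac{b^2}{180\,(4+\Lambda^2)\,\gamma_\star^2}-\exp\Big(-\frac{b^2}{4\sigma^2}\Big).$$

*Proof.* Let $s_\nu^2:=F_\nu^{-2}\sum_{i=1}^\nu f_i^2\|a_i\|_\Sigma^2$. By (5) and Chernoff's bound,
$$\mathrm{Prob}[X_{t-\nu,t}>b]\le\exp\big(-b^2/(2s_\nu^2)\big),\qquad\nu\ge1. \tag{9}$$
Since $\theta_k\in[0,1]$ and $w(k-1)$ is independent of $e(k-1)$, every $\mu\in\mathbb R^n$ satisfies
$$\mathbb E[\cosh(\mu^\top e(k))]\le\exp(\|\mu\|_\Sigma^2/2)\,\mathbb E[\cosh(\mu^\top A_Ke(k-1))].$$
Iterating gives $\mathbb E[\exp(\mu^\top e(k))]\le2\exp(\|\mu\|_{\Sigma_\infty}^2/2)$ with $\Sigma_\infty=\sum_{i\ge0}A_K^i\Sigma(A_K^\top)^i$. The two terms in (6) are independent, so for all $k$,
$$\mathrm{Prob}[Y_{k,k+\nu}>b]\le2\exp\Big(-\frac{b^2}{2(s_\nu^2+\|\mu_\nu\|^2_{\Sigma_\infty})}\Big). \tag{10}$$
Moreover, $\|\mu_\nu\|_{\Sigma_\infty}\le\frac M{\nu+M}\sum_l\|h_l\|_{\Sigma_\infty}=O(1/\nu)$.

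(a) Take $M=1$. Then $a_i\to g(1)$, and hence $\nu s_\nu^2\to\gamma(1)^2$. The claim follows from Lemma 1 with $J=0$ and (10).

(b) Take $M=\max\{4,\lceil\Lambda^2\rceil\}\le4+\Lambda^2$. Lemma 2(b) gives
$$s_\nu^2\le45\gamma_\star^2f_\nu/F_\nu\le45\gamma_\star^2M/\nu.$$
The number $s_\nu$ is the $\Sigma$-weighted Euclidean norm of the coefficients of $X_{t-\nu,t}$. This variable is a convex combination of the variables $c^\top e^{t-\nu}(s)$, whose coefficients have norm at most $\sigma$. Hence also $s_\nu\le\sigma$.

Set $\alpha=\exp(-b^2/(4\sigma^2))$ and $\kappa=b^2/(180M\gamma_\star^2)$. Using each bound on $s_\nu$ for one half of the exponent in (9), we obtain
$$\mathrm{Prob}[X_{t-\nu,t}>b]\le\alpha\exp(-\kappa\nu).$$
By (10), $\mathrm{Prob}[Y_{k,k+\nu}>b]\le C\exp(-\kappa\nu)$ with $C$ independent of $k$ and $\nu$. For given $J$, there are $\binom{L-1}J$ choices of the times in Lemma 1. Independence and the union bound give
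$$\mathrm{Prob}[\mathcal V_{k,L}]\le C\exp(-\kappa(L-1))\sum_{J}\binom{L-1}J\alpha^J=C\big((1+\alpha)\exp(-\kappa)\big)^{L-1}.$$
Thus $\rho\ge\kappa-\ln(1+\alpha)\ge\kappa-\alpha$. ∎

Propositions 1 and 2 need neither symmetry nor unimodality, and they do not depend on the cost or the horizon.

### D. Tightness

The next result shows that every constant leak is produced by an optimizer.

**Proposition 3.** Let a Schur matrix $A_K$, a vector $c\ne0$, a tightening $b>0$ and a disturbance distribution be given. For every $\theta\in(0,1)$, there is an instance of (2) with these data in which $\theta_k\equiv\theta$ is optimal and (1) is violated exactly when $c^\top e(k)>b$. For $\theta=1$, the same holds under case distinction and under indirect feedback. The resulting closed loop has the following properties.

(a) If Assumption 2 holds and $b<\beta(\theta)$, then arbitrarily long violations occur almost surely.

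(b) If $w\sim\mathcal N(0,\Sigma)$, then
$$\rho\le\frac{(b+\sigma)^2}{2\gamma(\theta)^2}+0.4.$$

*Proof.* Use the input $u=(u',u'')\in\mathbb R^n\times\mathbb R$ and set
$$A=A_K,\qquad B=\begin{bmatrix}I&0\end{bmatrix},\qquad K=\begin{bmatrix}0\\c^\top\end{bmatrix}.$$
Let $\mathcal Z=\{|u''|\le b\}$ and $\mathcal R=\{|c^\top e|\le b\}$, so that $\overline{\mathcal Z}=\{v''=0\}$. We monitor the inequality $u''\le b$. Let $N=1$, $\mathcal X_{\mathrm f}=\{0\}$ and $x(0)=0$. With $P=A^\top PA+I$, choose the terminal cost $\|x\|_P^2$ and the stage cost
$$\ell(x,u)=\|x\|^2+\frac\theta{1-\theta}\|u'\|_P^2.$$
These choices satisfy the terminal conditions of [1].

The constraints force $z_{0|k}=\lambda_kx(k)$, $u'=-\lambda_kAx(k)$ and $u''=c^\top e(k)$, and every $\lambda_k\in[0,1]$ is feasible. Up to a constant, the cost equals
$$\Big(\frac\theta{1-\theta}\lambda_k^2+(1-\lambda_k)^2\Big)\|Ax(k)\|_P^2.$$
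It is minimized by $\lambda_k=1-\theta$, uniquely unless $Ax(k)=0$. In the instance with $\theta=2/3$, the minimum over $\{0,1\}$ is attained at $\lambda_k=0$, which gives the claim for $\theta=1$. In all cases,
$$c^\top e(t)=\sum_{l=1}^t\theta^lh_l^\top w(t-l). \tag{11}$$

(a) Pick $\bar w\in\mathcal W$ with $g(\theta)^\top\bar w>b$. By (11), there are an integer $l_0$ and a neighborhood $U$ of $\bar w$ such that $c^\top e(t)>b$ whenever the last $l_0$ disturbances lie in $U$. Since $U$ has positive probability, the disturbance sequence almost surely contains arbitrarily long strings in $U$.

(b) We use a shift argument that is standard in persistence theory. Fix $b'>b+\sigma$ and let $\bar w=b'\Sigma g(\theta)/\gamma(\theta)^2$. The response (11) to $w\equiv\bar w$ tends to $b'$, so it exceeds $b+\sigma$ from some time $k$ on. Let $\mathcal S$ be the set of sequences $w(0),\dots,w(k+L-2)$ for which $|c^\top e(t)|\le\sigma$ on $\mathbb I_{[k,k+L-1]}$. The translate of $\mathcal S$ by the constant sequence $\bar w$ is contained in $\mathcal V_{k,L}$. Since $\mathcal S=-\mathcal S$, the formula for the Gaussian density and $\cosh\ge1$ give
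$$\mathrm{Prob}[\mathcal V_{k,L}]\ge\exp\Big(-\frac{(k+L-1)\,b'^2}{2\gamma(\theta)^2}\Big)\mathrm{Prob}[\mathcal S].$$
Šidák's inequality [19] states that $\mathrm{Prob}[|\xi_i|\le r_i\ \forall i]\ge\prod_i\mathrm{Prob}[|\xi_i|\le r_i]$ for every centered Gaussian vector $\xi$. The variables (11) have variance at most $\sigma^2$, so $\mathrm{Prob}[\mathcal S]\ge0.68^L\ge\exp(-0.4L)$. Let $L\to\infty$ and then $b'\downarrow b+\sigma$. ∎

Since $\beta$ is continuous, Propositions 1 and 3 show that $\beta(1)$ and $\beta_\star$ are the exact worst-case thresholds. They leave open only the case in which $b$ equals the threshold.

### E. A modified initial state constraint

Interpolation becomes holding if we add to (2) the constraint
$$\lambda_k=0\quad\text{if }k\ge1\text{ and }(x(k-1),u(k-1))\notin\mathcal Z. \tag{12}$$
The condition is known before the optimization, so the controller still solves one quadratic program.

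**Proposition 4.** Let Assumptions 1–4 of [1] hold (central convex unimodal disturbances, a symmetric convex PRS, and the terminal conditions), and let (2) be feasible at $k=0$. With (12) added, the recursive feasibility, chance constraint and performance results [1, Props. 2, 4, 5] remain valid. The scheme is holding for every inequality of $\mathcal Z$. At any given time, (12) is imposed with probability at most $1-p$.

*Proof.* Recursive feasibility and the performance bound are proved in [1] with a candidate solution that has $\lambda_{k+1}=0$. This candidate satisfies (12). The proof of chance constraint satisfaction uses only feasibility and the fact that $\lambda_k^\star\in[0,1]$ is determined by past disturbances. The holding property is immediate from (12), and the last claim is the chance constraint at time $k-1$. ∎

## IV. Discussion and comparison

We compare the worst cases of the schemes, give a second-order example, and explain why two simpler arguments do not give the same results.

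### 1) Comparison to case distinction and indirect feedback

The table lists the worst case over all SMPC problems with given $A_K$, $c$, $b$ and disturbance distribution.

| Initialization | Threshold on $b$ for bounded duration (bounded $w$) | $\rho/b^2$ as $b\to\infty$ (Gaussian $w$) |
|---|---|---|
| Indirect feedback or case distinction | $\beta(1)$ | $\dfrac1{2\gamma(1)^2}$ |
| Interpolation | $\beta_\star$ | between $\dfrac1{180(4+\Lambda^2)\gamma_\star^2}$ and $\dfrac1{2\gamma_\star^2}$ |
| Interpolation with (12) | at most $\beta(1)$ | at least $\dfrac1{2\gamma(1)^2}$ |

For $n=1$, the factor $\theta/(1-\theta A_K)$ increases with $\theta$. Hence $\beta_\star=\beta(1)$ and $\gamma_\star=\gamma(1)$, and scalar examples such as those in [1] cannot exhibit a gap between the gains.

### 2) Numerical example

Consider a pre-stabilized double integrator with velocity $x_1$ and position $x_2$:
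$$A=\begin{bmatrix}0.8&-0.01\\1&1\end{bmatrix},\qquad B=I,\qquad K=0.$$
The disturbance is uniform on $[-1,1]\times[-\varepsilon,\varepsilon]$ with $\varepsilon=0.05$. The constraint is the speed limit $x_1\le2.25$ with $p=0.89$.

The predicted velocity error is symmetric and unimodal, with variance below $0.98$. By Gauss's inequality, it exceeds $2$ in absolute value with probability at most $\frac49\cdot\frac{0.98}{4}<0.11$. Thus $\mathcal R=\{|e_1|\le2\}$ is a PRS and $b=2$. We use $N=1$, $\mathcal X_{\mathrm f}=\{0\}$, $x(0)=0$, the stage cost $\|x\|^2$ and the associated Lyapunov terminal cost. All assumptions of [1] are satisfied.

A direct computation gives
$$g(\theta)=\frac{\theta}{(1-0.9\theta)^2}\begin{bmatrix}1-\theta\\-0.01\theta\end{bmatrix},\qquad g(1)=\begin{bmatrix}0\\-1\end{bmatrix},\qquad g\big(\tfrac{10}{11}\big)=\begin{bmatrix}2.5\\-0.25\end{bmatrix}.$$
Hence $\beta(1)=\varepsilon=0.05$, whereas $\beta_\star>2.5$. For Gaussian disturbances with $\Sigma=\mathrm{diag}(1,\varepsilon^2)$, we similarly have $\gamma(1)=\varepsilon$ and $\gamma_\star>2.5$. Both ratios are unbounded as $\varepsilon\to0$.

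Under a holding scheme, the position error $e_2$ grows by more than $1.95$ per step during a violation. The impulse responses from $w_1$ and $w_2$ to $e_2$ are nonnegative with sums $100$ and $20$, so $|e_2|\le101$. Consequently, no violation lasts longer than $104$ steps.

Under interpolation, the cost is $(1-\lambda_k)^2\|Ax(k)\|_P^2$ up to a constant, where $P=A^\top PA+I$. The optimizer therefore takes the largest $\lambda_k$ with $\lambda_kx_1(k)\le0.25$. For $x_1(k)>0.25$, the closed loop is
$$x(k+1)=\Big(1-\frac{0.25}{x_1(k)}\Big)Ax(k)+w(k).$$
Let $w_2\equiv0$. Four steps with $w_1=1$ lead to $x(4)\approx(2.44,3.57)$, and $w_1(4)\approx0.78$ then gives $x_1(5)=2.5$. From then on, $w_1=0.7+0.009x_2$ keeps $x_1=2.5$. The position obeys $x_2(k+1)=2.25+0.9x_2(k)$ and stays below $22.5$, so $w_1<0.91$ is admissible.

For this disturbance sequence, the speed limit is violated forever. By continuity, violations of every finite length have positive probability. The reason is that the position error acts as an integrator that would eventually cancel a persistent force. The optimizer removes $10\%$ of it at every step, and the cancellation never takes place.

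### 3) A comment on simpler arguments

One could treat $\theta_k$ as a norm-bounded perturbation and use an $\ell_2$-gain estimate. This leads to $\gamma_\infty$ in place of $\gamma_\star$, which can be arbitrarily conservative. For example, take $n=1$, $c=\Sigma=1$ and $A_K\downarrow-1$. Then $\gamma_\infty\to\infty$ while $\gamma_\star\to1/2$.

One could also assume that a constant leak is the worst case. Proposition 1 shows that this gives the correct threshold for bounded disturbances. For Gaussian decay rates it is false: a periodic leak can be worse than every constant leak by an arbitrarily large factor (Appendix B). Hence the factor $4+\Lambda^2$ in Proposition 2(b) cannot be replaced by a universal constant. We do not know whether its quadratic growth in $\Lambda$ is optimal.

### 4) Summary

Case distinction provides a guarantee on the length of violations that interpolation can lose. For bounded disturbances, comparing $b$ with $\beta_\star$ tells the designer whether long violations are excluded regardless of the cost. If they are not, constraint (12) lowers the required tightening to $\beta(1)$.

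## V. Conclusion

We have analyzed how long violations of a half-space constraint last in linear SMPC with constant tightening and i.i.d. disturbances. Interpolating the initial state replaces the DC gain of the error system by its largest gain along a real segment. This description is exact for bounded disturbances. For Gaussian disturbances and large tightening, it holds up to a constant times a squared logarithm. Suspending the interpolation after a violation recovers the duration bounds of case distinction within a single quadratic program.

## Appendix

### A. Proof of Lemma 2

We prove (a) by comparing coefficients and (b) by a contour integral.

**Part I.** Let $\chi(s)=s/(s+M-1)$ for $s\ge0$ and $\chi(s)=0$ for $s<0$. Since $f_{i-1}/f_i=\chi(i)$ and $\chi(0)=0$,
$$a_i=\sum_{l\ge1}h_l\prod_{j=0}^{l-1}\chi(i-j).$$
The function $\chi$ takes values in $[0,1]$ and has Lipschitz constant $1/(M-1)$. Hence
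$$\Big|\prod_{j=0}^{l-1}\chi(i-j)-\chi(i)^l\Big|\le\frac{l(l-1)}{2(M-1)}\le\frac{l^2}M.$$
Therefore $a_i^\top w\le g(\chi(i))^\top w+C_2/M\le\beta_\star+C_2/M$ for $w\in\mathcal W$.

**Part II.** Fix a real unit vector $\mu$ and let $G(\zeta)=\mu^\top\Sigma^{1/2}g(\zeta)$. This function has real coefficients and is analytic in a neighborhood of the closed unit disc.

On the boundary of the upper half disc, $|G(\omega^2)|$ is at most $\gamma_\star$ on the diameter and at most $\gamma_\infty$ on the arc. The bounded harmonic function $\frac2\pi\arg\frac{1+\omega}{1-\omega}$ equals $0$ on the diameter and $1$ on the arc. Apply the maximum principle to $\ln|G(\omega^2)|$ (the two-constants theorem) at $\omega=\sqrt r\exp(\mathrm i\varphi/2)$, with $r\in(0,1)$ and $\varphi\in[0,\pi]$. For $\zeta=r\exp(\mathrm i\varphi)$, this gives
$$|G(\zeta)|\le\gamma_\star\exp(2\Lambda\psi/\pi),\qquad\psi:=\arctan\frac{2\sqrt r\sin(\varphi/2)}{1-r}.$$
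The same angle satisfies $|1-\zeta|=(1-r)/\cos\psi$.

Since $\sum_if_i\zeta^i=(1-\zeta)^{-M}$, the number $f_i\mu^\top\Sigma^{1/2}a_i$ is the $i$-th Taylor coefficient of $G(\zeta)(1-\zeta)^{-M}$. Cauchy's formula, conjugate symmetry and maximization over $\mu$ yield
$$f_ir^i(1-r)^M\|a_i\|_\Sigma\le\frac{\gamma_\star}\pi\int_0^\pi\exp(2\Lambda\psi/\pi)\cos^M\psi\,\mathrm d\varphi. \tag{13}$$

We split $\cos^M\psi$ into two equal factors. For the first, $\cos\psi\le\exp(-\psi^2/2)$ and $M\ge\Lambda^2$ give
$$\exp(2\Lambda\psi/\pi)\cos^{M/2}\psi\le\exp\Big(\frac{4\Lambda^2}{\pi^2M}\Big)\le\exp(4/\pi^2)<\frac32.$$
For the second, $M\ge4$ and $\sin(\varphi/2)\ge\varphi/\pi$ give
$$\cos^{M/2}\psi=(1+\tan^2\psi)^{-M/4}\le\Big(1+\frac{Mr\varphi^2}{\pi^2(1-r)^2}\Big)^{-1}.$$
Integrating over $[0,\infty)$ shows that the right-hand side of (13) is at most $3\pi\gamma_\star(1-r)/(4\sqrt{Mr})$.

Now choose $r=i/(i+M)$. We use the estimate $\binom mi r^i(1-r)^{m-i}\ge(8mr(1-r))^{-1/2}$, valid for $r=i/m\in(0,1)$ [20, Lemma 17.5.1]. With $m=i+M$, it gives
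$$f_ir^i(1-r)^M=(1-r)\binom{i+M}ir^i(1-r)^M\ge\frac{1-r}{\sqrt{8Mr}}.$$
Hence $\|a_i\|_\Sigma\le3\pi\gamma_\star/\sqrt2$, and $9\pi^2/2<45$ completes the proof. ∎

### B. Example: a periodic leak

For every integer $T\ge2$, we construct a Gaussian system with $\gamma_\star<4$ and a periodic leak such that
$$\rho\le\frac{(b+\sigma)^2}{2T}+0.4. \tag{14}$$
The leak is prescribed rather than optimized. It is feasible in the instance of Proposition 3, and Proposition 2(b) applies to it.

Let $\theta_k=2^{-T}$ if $T$ divides $k$, and $\theta_k=1$ otherwise. On scalar sequences, define the operator $(D\xi)_k=\theta_k\xi_{k-1}$. On $T$-periodic sequences, its $T$-th power is multiplication by $2^{-T}$. Let $\xi$ be the indicator of the multiples of $T$, and set
$$G_0(\zeta)=\zeta+\dots+\zeta^{T-1}+(2\zeta)^T.$$
Then $G_0(D)\xi\equiv1$. Consequently, $G(D)\xi\equiv1$ for every polynomial of the form
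$$G(\zeta)=G_0(\zeta)+\zeta(\zeta^T-2^{-T})Q(\zeta).$$
The linear function $2G_0(1/2)\zeta$ agrees with $G_0$ at $0$ and $1/2$, and its slope is below $4$. The quotient
$$\frac{2G_0(1/2)\zeta-G_0(\zeta)}{\zeta(\zeta^T-2^{-T})}$$
therefore extends continuously to $[0,1]$. Approximating it uniformly by a polynomial $Q$ gives $\max_{[0,1]}|G|<4$.

Let $n=\deg G$, let $A_K$ be the lower shift matrix, and let $c_l$ be the coefficient of $\zeta^l$ in $G$. Then the first component of $g$ is $G$, and the map from $w_1$ to $c^\top e$ is $G(D)$. With $\Sigma=\mathrm{diag}(1,\varepsilon,\dots,\varepsilon)$ and $\varepsilon>0$ small enough, we have $\gamma_\star<4$.

Repeat the proof of Proposition 3(b) with the shift $\bar w(t)=(b'\xi_t,0,\dots,0)$. Its response equals $b'$ from time $n$ on, and its squared $\Sigma^{-1}$-norm is $b'^2$ per period. This proves (14). As $b\to\infty$, we obtain $\limsup\rho\gamma_\star^2/b^2\le8/T$, which is arbitrarily small for large $T$.
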